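\documentclass[12pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\WW}{\mathbb W}
\newcommand{\PP}{\mathscr P}
\newcommand{\MM}{\mathcal M}
\newcommand{\rd}{\mathrm d}
\newcommand{\ma}{\mathfrak m_\alpha}
\newcommand{\OX}{\overline X}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\sgn}{sgn}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assum}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[A short proof of convergence for the rescaled CBO]
{A short proof of global convergence for the rescaled Consensus--Based Optimization}
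\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give an elementary proof of the theorem of Huang, Kouhkouh and Sun that the
mean--field rescaled Consensus--Based Optimization (CBO) finds the global minimizer
when first the time $t$ and then the inverse temperature $\alpha$ tend to infinity.
The invariant measure is a translate of one explicit density, which makes abstract
existence theory, elliptic regularity and Harnack's inequality unnecessary. The
admissible range of the scaling parameter $\kappa$ and the rate of convergence in $t$
do not depend on $\alpha$. We also give the correct form of the result for several
minimizers.
\end{abstract}

\maketitle

\section{Introduction}

Consensus--Based Optimization \cite{PTTM,CCTT} searches for the minimum of a
non--convex, non--smooth function $f:\RR^d\to\RR$ using only its values. Noisy
particles drift towards a weighted mean of their distribution $\nu$, the
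\emph{consensus point}
\begin{equation}\label{eq:m}
 \ma(\nu):=\int_{\RR^d}x\,\eta_\alpha[\nu](\rd x),\qquad
 \eta_\alpha[\nu](\rd x):=\frac{e^{-\alpha f(x)}\,\nu(\rd x)}{\int e^{-\alpha f}\,\rd\nu}.
\end{equation}
For large $\alpha$, this mean favors the particles at which $f$ is smallest. In the
\emph{rescaled} CBO \cite{HK1,HK2,HKS}, the consensus point is multiplied by a small
$\kappa\in(0,1)$ and the noise is kept away from zero. Its mean--field equation is
\begin{equation}\label{eq:CBO}
 \rd\OX_t=-\lambda\big(\OX_t-\kappa\,\ma(\rho^\alpha_t)\big)\,\rd t
 +\sigma\big(\delta I_d+D(\OX_t-\kappa\,\ma(\rho^\alpha_t))\big)\,\rd B_t,
\end{equation}
where $\rho^\alpha_t:=\Law(\OX_t)$ and $\OX_0\sim\rho_0$. Here $\lambda,\sigma,\delta>0$,
$D(x):=\operatorname{diag}(|x_1|,\dots,|x_d|)$, and $B$ is a Brownian motion in $\RR^d$.

\subsection{The long--time problem in the literature}

For the standard CBO ($\kappa=1$, $\delta=0$), the two classical results require
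either well--prepared initial data \cite{CCTT} or a finite time horizon \cite{FKR}.
The main theorem of Huang, Kouhkouh and Sun \cite[\S1.3 and Corollary 4.4]{HKS} has
neither restriction. It states that, for small $\kappa$, the law $\rho_t^\alpha$
converges in the Wasserstein distance $\WW_2$ to a unique invariant measure
$\rho^\alpha_*$, and that
\begin{equation}\label{eq:main}
 \lim_{\alpha\to\infty}\lim_{t\to\infty}\ma(\rho^\alpha_t)
 =\lim_{\alpha\to\infty}\lim_{t\to\infty}\kappa^{-1}\EE[\OX_t]=x_*
\end{equation}
if $f$ has a unique minimizer $x_*$. Their proof obtains $\rho_*^\alpha$ from a general
existence theorem for distribution--dependent SDEs. It then transfers a moment bound
from the dynamics to $\rho_*^\alpha$, and bounds $\rho_*^\alpha$ from below through
elliptic regularity and Harnack's inequality.

Later works treat CBO with \emph{additive} noise, where the laws are Gaussian
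convolutions. Bianchi, Dragomir and Priser \cite{BDP} obtain error bounds valid for
all times. Fornasier, Huang, Klemenc and Malaspina \cite{FHKM} prove an analogue of
\eqref{eq:main}, identifying the invariant measure as a Gaussian whose mean solves a
fixed--point equation in $\RR^d$. These results do not cover the multiplicative noise
of \eqref{eq:CBO}, but we use the same reduction to a fixed point in $\RR^d$.

\subsection{Motivation}\label{sec:motivation}

The law of $\OX_t$ enters \eqref{eq:CBO} only through the \emph{center}
$c_t=\kappa\,\ma(\rho_t^\alpha)$. If the center is constant, the equation splits into
$d$ scalar diffusions, whose invariant density can be written down. This density
depends on $f$, $\alpha$ and $\kappa$ only through a translation, so the bounds needed
for Laplace's principle can be read off from it.

There is a second reason to revisit the proof. The limit $t\to\infty$ is obtained in
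\cite[Theorem 3.3 and Remark 3.6]{HKS} under a condition that forces $\kappa<2/L^2$,
where $L$ is a local Lipschitz constant of $\ma$ for $\WW_2$. This constant grows with
$\alpha$. For example, if $d=1$, $f(x)=x^2$ and $\nu_h$ is uniform on $\{h-1,h+1\}$, then
\[
 \WW_2(\nu_h,\nu_0)=|h|,\qquad \ma(\nu_h)=h-\tanh(2\alpha h),
\]
so that $L\ge2\alpha-1$. That argument therefore needs $\kappa\to0$ as
$\alpha\to\infty$, whereas \eqref{eq:main} is asserted for a fixed $\kappa$. We keep
$\kappa$ fixed by comparing densities in the supremum norm, for which the Lipschitz
constant of $\ma$ at $\rho_*^\alpha$ stays bounded.

\subsection{Highlights}

\begin{itemize}
\item \textbf{The full theorem.} We prove the convergence to $\rho_*^\alpha$ and
\eqref{eq:main} for every fixed $\kappa\le\kappa_0$, with $\kappa_0$ independent of
$\alpha$ and $\rho_0$ (Theorem \ref{thm:time} and Corollary \ref{cor:single}). The
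hypotheses on $f$ are those of \cite{HKS}. We need two moments of $\rho_0$ instead of
four, and $2\lambda>\sigma^2$ where \cite{HKS} needs at least
$\lambda>(1+\delta)\sigma^2$. The two limits may also be taken jointly.
\item \textbf{Elementary tools.} Beyond basic It\^o calculus, we use Brouwer's theorem
and the standard generator criterion for invariance. No result on CBO is assumed.
\item \textbf{Several minimizers.} The measures $\eta_\alpha[\rho_*^\alpha]$
concentrate on the set $\MM$ of minimizers, whatever its shape, and the consensus
point approaches its convex hull. The stronger assertion of
\cite[Corollary 4.10]{HKS}, that it approaches $\MM$ itself, is false in general
(Remark \ref{rem:counter}).
\end{itemize}

\subsection{Strategy and organization}

The proof has three steps.

\smallskip
\noindent\underline{\textit{Step 1.}} The explicit density and a fixed point in $\RR^d$
give $\rho_*^\alpha$ (Theorem \ref{thm:exist}).

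\smallskip
\noindent\underline{\textit{Step 2.}} An error $\varepsilon$ in the center causes an
error $C\varepsilon$ in the density (Lemma \ref{lem:density}), which returns to the
center as an error $C\kappa\varepsilon$ (Lemma \ref{lem:gibbs}). Hence the error decays.

\smallskip
\noindent\underline{\textit{Step 3.}} The measure $\eta_\alpha[\rho_*^\alpha]$ is
dominated by a fixed multiple of the Gibbs measure of $f$, which concentrates on $\MM$.

\smallskip
Lemma \ref{lem:density} serves only to obtain uniformity in $\alpha$. If $\kappa$ may
depend on $\alpha$, Step 2 reduces to the few lines of Remark \ref{rem:short}.
\textbf{Section \ref{sec:useful}} contains the assumptions and two estimates.
\textbf{Section \ref{sec:invariant}} carries out Steps 1 and 2, and
\textbf{Section \ref{sec:laplace}} carries out Step 3. We conclude in
\textbf{Section \ref{sec:conclusion}}.

\section{Useful estimates}\label{sec:useful}

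We write $\nu(\varphi):=\int\varphi\,\rd\nu$ and identify a measure with its Lebesgue
density when it has one. The set of probability measures on $\RR^d$ with finite second
moment is $\PP_2$. The following is in force throughout.

\begin{assum}\label{assum}
The parameters satisfy $2\lambda>\sigma^2$. The function $f$ has a minimum, and there
are $L_f,c_u,c_\ell,M>0$ such that, for all $x,y\in\RR^d$,
\begin{gather*}
 |f(x)-f(y)|\le L_f(1+|x|+|y|)|x-y|,\\
 f(x)-\min f\le c_u(1+|x|^2),\qquad f(x)-\min f\ge c_\ell|x|^2\ \text{ if }|x|\ge M.
\end{gather*}
\end{assum}

Adding a constant to $f$ does not change \eqref{eq:m}, so we take $\min f=0$. The
letter $C$ denotes positive constants that depend only on $f,d,\lambda,\sigma,\delta$,
and \emph{never on $\alpha$, $\kappa$ or $\rho_0$}. The same holds for the threshold
$\kappa_0\in(0,1)$, which will be decreased finitely many times.

The first estimate is a version of \cite[Lemma 3.3]{CCTT}. It follows from Chebyshev's
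association inequality.

\begin{lemma}\label{lem:growth}
For all $\alpha\ge0$ and $\nu\in\PP_2$,
\[
 |\ma(\nu)|^2\le\eta_\alpha[\nu](|\cdot|^2)\le C\big(1+\nu(|\cdot|^2)\big).
\]
\end{lemma}

\begin{proof}
The first inequality is Jensen's. Integrating
$(f(x)-f(y))(e^{-\alpha f(x)}-e^{-\alpha f(y)})\le0$ against $\nu\otimes\nu$ gives
$\eta_\alpha[\nu](f)\le\nu(f)$. Now use $|x|^2\le M^2+f(x)/c_\ell$ and
$f(x)\le c_u(1+|x|^2)$.
\end{proof}

Given a deterministic, piecewise continuous center $c:[0,\infty)\to\RR^d$, consider
\begin{equation}\label{eq:Y}
 \rd Y_t=-\lambda(Y_t-c_t)\,\rd t+\sigma\big(\delta I_d+D(Y_t-c_t)\big)\,\rd B_t.
\end{equation}
This is an ordinary SDE with globally Lipschitz coefficients. The second estimate is
the usual synchronous coupling, also used in \cite[Theorem 3.3]{HKS}. Set
$\theta:=(2\lambda-\sigma^2)/4$.

\begin{lemma}\label{lem:coupling}
Let $Y,Y'$ solve \eqref{eq:Y} with centers $c,c'$, the same Brownian motion, and
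square--integrable initial data. Then $w(t):=\EE[|Y_t-Y'_t|^2]^{1/2}$ and
$b(t):=|c_t-c'_t|$ satisfy
\begin{equation}\label{eq:diff}
 (w^2)'\le-2\lambda w^2+2\lambda wb+\sigma^2(w+b)^2\le-2\theta w^2+Cb^2.
\end{equation}
Consequently, there is $K=K(\lambda,\sigma)\ge1$ such that
\begin{equation}\label{eq:int}
 w(t)\le e^{-\theta(t-s)}w(s)+K\sup_{[s,t]}b,\qquad 0\le s\le t.
\end{equation}
\end{lemma}

\begin{proof}
The diffusion matrices differ by at most $\sigma(|Y_t-Y'_t|+b(t))$ in Frobenius norm.
It\^o's formula thus gives the first inequality in \eqref{eq:diff}, and Young's
inequality gives the second. Gr\"onwall's lemma yields \eqref{eq:int}.
\end{proof}

\begin{remark}\label{rem:wellposed}
Equation \eqref{eq:CBO} is well posed for $\alpha>0$ and $\rho_0\in\PP_2$. Indeed,
$e^{-\alpha f}$ and $xe^{-\alpha f}$ are bounded and Lipschitz, and
$\nu(e^{-\alpha f})\ge e^{-\alpha\nu(f)}$. Hence $\ma$ is $\WW_2$--Lipschitz on bounded
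subsets of $\PP_2$. By \eqref{eq:diff}, the map $c\mapsto\kappa\,\ma(\Law(Y_\cdot))$ is
then a contraction on a ball of continuous paths over a short time interval. The
linear growth in Lemma \ref{lem:growth} rules out blow--up of the second moment, so the
solution is global.
\end{remark}

\section{On the invariant measure}\label{sec:invariant}

We construct $\rho^\alpha_*$ in \S\ref{sec:exist}, estimate the effect of a moving
center on the density in \S\ref{sec:density}, and let $t\to\infty$ in \S\ref{sec:time}.

\subsection{Existence}\label{sec:exist}

Put $a(y):=\frac{\sigma^2}{2}(\delta+|y|)^2$ for $y\in\RR$. For a constant center $c$,
the generator of \eqref{eq:Y} is
\[
 \mathcal L_c\varphi(y)=\sum_{i=1}^d\big[a(y_i-c_i)\,\partial_{ii}\varphi(y)
 -\lambda(y_i-c_i)\,\partial_i\varphi(y)\big].
\]
With $\beta:=2\lambda/\sigma^2$, define probability densities on $\RR$ and on $\RR^d$ by
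\begin{equation}\label{eq:p}
 p(y)\propto(\delta+|y|)^{-2-\beta}\exp\Big(-\frac{\beta\delta}{\delta+|y|}\Big),
 \qquad \pi_c(x):=\prod_{i=1}^dp(x_i-c_i).
\end{equation}
The density $p$ is the classical speed density of the scalar diffusion. It is even,
positive and bounded, and its second moment is finite precisely because $\beta>1$.
Differentiation gives, for $y\neq0$,
\begin{equation}\label{eq:flux}
 (ap)'(y)+\lambda y\,p(y)=0,\qquad |p'(y)|\le\frac{C\,p(y)}{\delta+|y|}.
\end{equation}
Since $ap$ is locally Lipschitz, an integration by parts shows that
$\pi_c(\mathcal L_c\varphi)=0$ for all $\varphi\in C_c^\infty(\RR^d)$. For an SDE with
globally Lipschitz coefficients, a probability measure with this property is invariant
\cite[Theorem 4.9.17]{EK}. So $\pi_c$ is invariant for \eqref{eq:Y} with constant
center $c$.

\begin{theorem}\label{thm:exist}
For $0<\kappa\le\kappa_0$ and $\alpha>0$, equation \eqref{eq:CBO} has an invariant
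measure $\rho^\alpha_*=\pi_{c_*}$, where $|c_*|\le1$ and
\begin{equation}\label{eq:mean}
 \int_{\RR^d}x\,\rho_*^\alpha(\rd x)=c_*=\kappa\,\ma(\rho^\alpha_*).
\end{equation}
\end{theorem}

\begin{proof}
By Lemma \ref{lem:growth}, $|\ma(\pi_c)|\le C$ for $|c|\le1$. For small $\kappa_0$, the
continuous map $c\mapsto\kappa\,\ma(\pi_c)$ therefore sends the closed unit ball into
itself, and Brouwer's theorem gives a fixed point $c_*$. The stationary solution of
\eqref{eq:Y} with center $c_*$ then solves \eqref{eq:CBO}. Its mean is $c_*$ because
$p$ is even.
\end{proof}

We now compare $\eta^\alpha_*:=\eta_\alpha[\rho^\alpha_*]$ with the Gibbs density
$g_\alpha:=e^{-\alpha f}/\int e^{-\alpha f}\,\rd x$.

\begin{lemma}\label{lem:gibbs}
Let $\alpha\ge1$. Then $\eta^\alpha_*\le Cg_\alpha$, and every $\nu\in\PP_2$ with a
bounded density satisfies
\[
 |\ma(\nu)-\ma(\rho^\alpha_*)|\le C\big(1+|\ma(\nu)|\big)\,\|\nu-\rho^\alpha_*\|_\infty .
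\]
\end{lemma}

\begin{proof}
Since $g_\alpha=\eta_{\alpha-1}[g_1]$, Lemma \ref{lem:growth} gives
$g_\alpha(|\cdot|^2)\le C$. So a ball independent of $\alpha$ carries half the mass of
$g_\alpha$. On this ball $\rho_*^\alpha\ge1/C$, by \eqref{eq:p} and $|c_*|\le1$. Hence
$\rho_*^\alpha(g_\alpha)\ge1/C$, and
$\eta_*^\alpha=g_\alpha\rho_*^\alpha/\rho_*^\alpha(g_\alpha)\le Cg_\alpha$. Next,
$\int(x-\ma(\nu))g_\alpha\,\rd\nu=0$, so that
\[
 \ma(\rho^\alpha_*)-\ma(\nu)=\frac1{\rho_*^\alpha(g_\alpha)}
 \int_{\RR^d}\big(x-\ma(\nu)\big)\,g_\alpha(x)\,(\rho_*^\alpha-\nu)(x)\,\rd x .
\]
The second claim follows because $g_\alpha(|\cdot|)\le C$.
\end{proof}

\subsection{A density estimate}\label{sec:density}

We test the equation against a Gaussian whose coefficients are frozen at the terminal
point, and absorb the error. This is the first step of the parametrix method, used in
the manner of Bass and Perkins \cite{BP}. See \cite{KKM} for general stability results
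based on the full parametrix series.

\begin{lemma}\label{lem:density}
There is $\tau=\tau(d,\lambda,\sigma,\delta)\in(0,1]$ with the following property. Let
$\mu_t$ be the law of a solution of \eqref{eq:Y} with $\mu_0\in\PP_2$. Suppose that the
center is continuous and that $|c_t-\bar c|\le\varepsilon\le1$ on $[0,\tau]$ for some
$\bar c\in\RR^d$. Then $\mu_\tau$ has a density, and
\[
 \|\mu_\tau-\pi_{\bar c}\|_\infty\le C\Delta,\qquad\text{where }\
 \Delta:=\WW_2(\mu_0,\pi_{\bar c})+\varepsilon .
\]
\end{lemma}

\begin{proof}
By translation, assume $\bar c=0$. We choose $\tau\le1$ at the end; until then, no
constant depends on it. Put
\[
 u_t:=\mu_t-\pi_0,\qquad q:=\tfrac{d+1}2,\qquad N:=\sup_{0<t\le\tau}t^q\|u_t\|_\infty .
\]
The claim says that $|u_\tau(\varphi)|\le C\Delta\|\varphi\|_{L^1}$ for all
$\varphi\in C_c(\RR^d)$, and this passes to $\WW_2$--limits. By \eqref{eq:int}, we may
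therefore suppose instead that $c$ is a step function and that $\mu_0$ has a bounded,
compactly supported density. Then $N<\infty$. Indeed, a bound $\mu_t\le\Lambda\pi_c$
persists, by invariance, as long as the center stays at $c$. Moreover, the densities
$\pi_c$ with $|c|\le1$ are comparable to each other, since $\log p$ is Lipschitz.

Let $\gamma_v$ be the centered Gaussian density on $\RR$ with variance $v$. Fix
$t\in(0,\tau]$, $x\in\RR^d$ and $\zeta>0$, and set, for $s\le t$,
\[
 G_s(y):=\prod_{i=1}^d\gamma_{v_i(s)}(y_i-x_i),\qquad
 v_i(s):=\zeta+2\int_s^ta(x_i-c_{r,i})\,\rd r .
\]
Since $\partial_v\gamma_v=\frac12\gamma_v''$, the function
$R_s:=(\partial_s+\mathcal L_{c_s})G_s$ equals
\[
 R_s(y)=\sum_{i=1}^d\Big[\big(a(y_i-c_{s,i})-a(x_i-c_{s,i})\big)\partial_{ii}G_s(y)
 -\lambda(y_i-c_{s,i})\,\partial_iG_s(y)\Big].
\]
It\^o's formula gives $\frac{\rd}{\rd s}\mu_s(G_s)=\mu_s(R_s)$, while
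$\frac{\rd}{\rd s}\pi_0(G_s)=\pi_0(R_s)-\pi_0(\mathcal L_{c_s}G_s)$. Therefore
\begin{equation}\label{eq:three}
 u_t(G_t)=u_{t/2}(G_{t/2})+\int_{t/2}^tu_s(R_s)\,\rd s
 +\int_{t/2}^t\pi_0(\mathcal L_{c_s}G_s)\,\rd s .
\end{equation}

\smallskip
\noindent\textbullet\ \emph{First term.} As $v_i(t/2)\ge\sigma^2\delta^2t/2$, the
function $G_{t/2}$ is $Ct^{-q}$--Lipschitz. By \eqref{eq:int},
\[
 |u_{t/2}(G_{t/2})|\le Ct^{-q}\,\WW_2(\mu_{t/2},\pi_0)\le Ct^{-q}\Delta .
\]

\smallskip
\noindent\textbullet\ \emph{Second term.} Fix $i$ and write $z:=y_i-x_i$,
$k:=1+|x_i|$ and $v:=v_i(s)$. The center stays in the unit ball, so
\[
 |a(y_i-c_{s,i})-a(x_i-c_{s,i})|\le C|z|(k+|z|),\quad
 |y_i-c_{s,i}|\le k+|z|,\quad v\ge\frac{k^2(t-s)}C .
\]
By Gaussian scaling, the $i$-th summand of $R_s$ has $L^1$ norm at most
\[
 C\int_\RR(k+|z|)\big(|z\gamma_v''(z)|+|\gamma_v'(z)|\big)\,\rd z
 \le C\Big(\frac k{\sqrt v}+1\Big)\le\frac C{\sqrt{t-s}} .
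\]
Since $\|u_s\|_\infty\le(t/2)^{-q}N$ on $[t/2,t]$, the second term is at most
$C\sqrt\tau\,t^{-q}N$ in modulus.

\smallskip
\noindent\textbullet\ \emph{Third term.} For $h\in[-\varepsilon,\varepsilon]$, let
$J_h(y):=\big(a(y-h)p(y)\big)'+\lambda(y-h)p(y)$. By \eqref{eq:flux} we have $J_0=0$,
and hence, for almost every $y\in\RR$,
\[
 J_h(y)=\big(a'(y-h)-a'(y)-\lambda h\big)p(y)+\big(a(y-h)-a(y)\big)p'(y).
\]
Now $a'(y)=\sigma^2(y+\delta\sgn y)$ and $|a(y-h)-a(y)|\le C\varepsilon(\delta+|y|)$.
With the bound on $p'$ in \eqref{eq:flux}, this gives a majorant independent of $h$:
\[
 |J_h(y)|\le H(y):=C\big(\varepsilon+\mathbf 1_{\{|y|\le\varepsilon\}}\big)p(y),
 \qquad \int_\RR H\le C\varepsilon .
\]
In the $i$-th summand of $\pi_0(\mathcal L_{c_s}G_s)$, the integral in $y_i$ equals
$-\int J_{c_{s,i}}(y)\gamma'_{v_i(s)}(y-x_i)\,\rd y$ after an integration by parts.
Each other variable contributes a factor at most $\|p\|_\infty$. Thus
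\[
 |\pi_0(\mathcal L_{c_s}G_s)|\le C\sum_{i=1}^d\int_\RR H(y)\,
 |\gamma'_{v_i(s)}(y-x_i)|\,\rd y .
\]
We integrate in $s$ first. Since $-v_i'\ge\sigma^2\delta^2$, for every $z\neq0$ we have
\[
 \sigma^2\delta^2\int_{t/2}^t|\gamma'_{v_i(s)}(z)|\,\rd s
 \le\int_0^\infty\frac{|z|}v\,\gamma_v(z)\,\rd v=2\int_0^\infty\gamma_1(r)\,\rd r=1,
\]
by the substitution $r=|z|/\sqrt v$. So the third term is at most $C\varepsilon$ in
modulus.

\smallskip
These bounds are uniform in $x$ and $\zeta$. The left--hand side of \eqref{eq:three} is
the mollification $(u_t*\gamma_\zeta^{\otimes d})(x)$. Letting $\zeta\to0$ and
multiplying by $t^q$, we obtain $N\le C\Delta+C\sqrt\tau\,N$. Choose $\tau$ with
$C\sqrt\tau\le\frac12$. Then $\|u_\tau\|_\infty\le2C\tau^{-q}\Delta$.
\end{proof}

\subsection{Long--time limit}\label{sec:time}

It remains to combine the last two lemmas. Small interactions measured in a norm on
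densities have been used to prove ergodicity of other McKean--Vlasov equations; see for
instance \cite{HW}.

\begin{theorem}\label{thm:time}
There are $\kappa_0,\Theta>0$, depending only on $f,d,\lambda,\sigma,\delta$, with the
following property. For every $\rho_0\in\PP_2$ there is $A>0$ such that, for all
$\kappa\in(0,\kappa_0]$, $\alpha\ge1$ and $t\ge0$,
\begin{equation}\label{eq:rate}
 \WW_2(\rho^\alpha_t,\rho^\alpha_*)+|\ma(\rho^\alpha_t)-\ma(\rho^\alpha_*)|
 \le Ae^{-\Theta t}.
\end{equation}
Moreover, $\rho_*^\alpha$ is the only invariant probability measure of \eqref{eq:CBO}.
\end{theorem}

\begin{proof}
The process $\OX$ solves \eqref{eq:Y} with the continuous center
$c_t=\kappa\,\ma(\rho_t^\alpha)$. Let $Z$ be the stationary solution with center $c_*$
and law $\rho_*^\alpha$, driven by the same Brownian motion, with $(\OX_0,Z_0)$
optimally coupled. Put
\[
 w(t):=\EE[|\OX_t-Z_t|^2]^{1/2}\ge\WW_2(\rho_t^\alpha,\rho_*^\alpha),\qquad
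 \varepsilon(t):=\sup_{s\ge t}|c_s-c_*| .
\]

\textit{Step 1. (A priori bound.)} Lemma \ref{lem:growth} gives
\begin{equation}\label{eq:apriori}
 |\ma(\rho_t^\alpha)|+|\ma(\rho_*^\alpha)|\le C(1+w(t)).
\end{equation}
For small $\kappa_0$, \eqref{eq:diff} then yields
$(w^2)'\le-2\theta w^2+C\kappa^2(1+w^2)\le-\theta w^2+\theta/2$. Hence
$w(t)^2\le e^{-\theta t}w(0)^2+\frac12$, where $w(0)\le\rho_0(|\cdot|^2)^{1/2}+C$. So
there is a time $T$, independent of $\alpha$ and $\kappa$, such that
\[
 w(t)\le1,\qquad|\ma(\rho^\alpha_t)|\le C,\qquad\varepsilon(t)\le C\kappa\le1
 \qquad\text{for }t\ge T .
\]

\textit{Step 2. (Decay.)} Let $V:=w+4K\varepsilon$ and fix $t\ge T$. By \eqref{eq:int},
$w(s)\le V(t)$ for all $s\ge t$. For $s\ge t+1$, apply Lemma \ref{lem:density} on
$[s-\tau,s]$ with $\bar c=c_*$. Together with Lemma \ref{lem:gibbs}, it gives
\begin{equation}\label{eq:loop}
 |\ma(\rho^\alpha_s)-\ma(\rho^\alpha_*)|\le C\|\rho^\alpha_s-\rho^\alpha_*\|_\infty
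 \le C\big(w(s-\tau)+\varepsilon(t)\big)\le CV(t).
\end{equation}
Thus $\varepsilon(t+1)\le C\kappa V(t)$. Fix $S\ge1$ with $e^{-\theta S}\le\frac14$.
Then \eqref{eq:int} gives $w(t+S)\le\frac14V(t)$, and for small $\kappa_0$,
\[
 V(t+S)\le\big(\tfrac14+C\kappa\big)V(t)\le\tfrac12V(t).
\]
Since $V\le1+4K$ on $[T,\infty)$, it follows that $V(t)\le C\,2^{-(t-T)/S}$ there. With
\eqref{eq:loop}, this proves \eqref{eq:rate} for $t\ge T+1$, with $\Theta=(\log2)/S$.
Earlier times are covered by \eqref{eq:apriori} and the bound on $w$, after enlarging
$A$.

\textit{Step 3. (Uniqueness.)} An invariant probability measure $\nu$ of \eqref{eq:CBO}
is invariant for \eqref{eq:Y} with the constant center $c=\kappa\,\ma(\nu)$. By
\eqref{eq:int}, that diffusion converges in law to $\pi_c$ from every starting point,
so $\nu=\pi_c\in\PP_2$. Taking $\rho_0=\nu$ in \eqref{eq:rate} gives
$\nu=\rho^\alpha_*$.
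\end{proof}

\begin{remark}\label{rem:short}
The contraction of \cite[Theorem 3.3]{HKS}, in which $\kappa$ is small depending on
$\alpha$, does not need \S\ref{sec:density}. By Remark \ref{rem:wellposed} and Lemma
\ref{lem:growth}, there is $L=L(\alpha)$ with
$|\ma(\nu)-\ma(\rho_*^\alpha)|\le L\,\WW_2(\nu,\rho_*^\alpha)$ for all $\nu\in\PP_2$.
Inserting $b\le\kappa Lw$ in the first inequality of \eqref{eq:diff} gives
\[
 \WW_2(\rho_t^\alpha,\rho_*^\alpha)^2\le e^{-\Theta_Lt}\,\WW_2(\rho_0,\rho_*^\alpha)^2,
 \qquad\Theta_L:=2\lambda(1-\kappa L)-\sigma^2(1+\kappa L)^2 .
\]
This rate is at least the rate $2\lambda-\lambda\kappa(1+L^2)-2\sigma^2(1+\kappa^2L^2)$
obtained there.
\end{remark}

\section{Laplace's principle and global convergence}\label{sec:laplace}

In this section $0<\kappa\le\kappa_0$, $\alpha\ge1$ and $\rho_0\in\PP_2$. Let
$\MM:=\{f=0\}$ be the compact set of minimizers. Lemma \ref{lem:gibbs} reduces the
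limit $\alpha\to\infty$ to the classical Laplace principle for Lebesgue measure, whose
proof we recall.

\begin{theorem}\label{thm:laplace}
Let $\omega(\alpha):=\int\dist(x,\MM)\,g_\alpha(x)\,\rd x$. Then
\[
 \int_{\RR^d}\dist(x,\MM)\,\eta^\alpha_*(\rd x)\le C\omega(\alpha),
 \qquad\text{and}\qquad\lim_{\alpha\to\infty}\omega(\alpha)=0 .
\]
\end{theorem}

\begin{proof}
The inequality follows from $\eta_*^\alpha\le Cg_\alpha$. Let $r>0$. As $f$ is
continuous and coercive, there is $h>0$ such that $f\ge2h$ on
$\{\dist(\cdot,\MM)\ge r\}$. On this set $e^{-\alpha f}\le e^{-2h(\alpha-1)}e^{-f}$.
Also $\int e^{-\alpha f}\,\rd x\ge e^{-\alpha h}|\{f<h\}|$, and the nonempty open set
$\{f<h\}$ has positive volume. Hence
\[
 \omega(\alpha)\le r+\frac{e^{-(\alpha-2)h}}{|\{f<h\}|}
 \int_{\RR^d}\dist(x,\MM)\,e^{-f(x)}\,\rd x .
\]
Let $\alpha\to\infty$ and then $r\to0$.
\end{proof}

\subsection{Single minimizer}

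We can now complete the proof of the main theorem.

\begin{corollary}\label{cor:single}
For every $\alpha\ge1$,
\begin{equation}\label{eq:inner}
 \lim_{t\to\infty}\ma(\rho_t^\alpha)=\lim_{t\to\infty}\kappa^{-1}\EE[\OX_t]
 =\ma(\rho_*^\alpha).
\end{equation}
If $\MM=\{x_*\}$, then \eqref{eq:main} holds. More precisely, for all $t\ge0$ and
$\alpha\ge1$,
\[
 |\ma(\rho_t^\alpha)-x_*|+\big|\kappa^{-1}\EE[\OX_t]-x_*\big|
 \le\kappa^{-1}Ae^{-\Theta t}+C\omega(\alpha).
\]
\end{corollary}

\begin{proof}
By \eqref{eq:mean},
$|\EE[\OX_t]-\kappa\,\ma(\rho_*^\alpha)|\le\WW_2(\rho_t^\alpha,\rho_*^\alpha)$, so
\eqref{eq:inner} follows from \eqref{eq:rate}. If $\MM=\{x_*\}$, Theorem
\ref{thm:laplace} gives
$|\ma(\rho_*^\alpha)-x_*|\le\int|x-x_*|\,\eta_*^\alpha(\rd x)\le C\omega(\alpha)$. The
triangle inequality and \eqref{eq:rate} finish the proof.
\end{proof}

\subsection{Multiple minimizers}

The first part of the next statement is \cite[Theorem 4.9]{HKS}, without the assumption
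that $\MM$ has finitely many components.

\begin{corollary}\label{cor:multi}
For every $r>0$, we have $\eta_*^\alpha(\{\dist(\cdot,\MM)\le r\})\to1$ as
$\alpha\to\infty$. The family $(\eta_*^\alpha)_{\alpha\ge1}$ is tight, and its weak
limit points as $\alpha\to\infty$ are supported in $\MM$. Moreover,
\[
 \lim_{\alpha\to\infty}\lim_{t\to\infty}\dist\big(\ma(\rho_t^\alpha),\conv\MM\big)
 =\lim_{\alpha\to\infty}\lim_{t\to\infty}
 \dist\big(\kappa^{-1}\EE[\OX_t],\conv\MM\big)=0 .
\]
\end{corollary}

\begin{proof}
Tightness follows from $\eta_*^\alpha(|\cdot|^2)\le C$. The other claims on
$\eta_*^\alpha$ follow from Theorem \ref{thm:laplace}, by Markov's inequality and the
portmanteau theorem. The function $\dist(\cdot,\conv\MM)$ is convex and at most
$\dist(\cdot,\MM)$, so Jensen's inequality gives
$\dist(\ma(\rho_*^\alpha),\conv\MM)\le C\omega(\alpha)$. Now apply \eqref{eq:inner}.
\end{proof}

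\begin{remark}\label{rem:counter}
The convex hull cannot be replaced by $\MM$. Take $d=1$ and $f(x)=(|x|-1)^2$, which
satisfies Assumption \ref{assum} and has $\MM=\{-1,1\}$. Since $f$ and $p$ are even,
$\ma(\pi_0)=0$. So $\pi_0$ is invariant for \eqref{eq:CBO} for all $\alpha$ and
$\kappa$, and its consensus point is at distance $1$ from $\MM$. For
$\kappa\le\kappa_0$, Theorem \ref{thm:time} even gives $\ma(\rho_t^\alpha)\to0$ from
every $\rho_0\in\PP_2$. This contradicts \cite[Corollary 4.10]{HKS}. Step 1 of the proof
given there exchanges an infimum over $\MM$ with an integral in $x$, although the
nearest point of $\MM$ depends on $x$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The invariant measure of the rescaled CBO is the density \eqref{eq:p}, centered at the
solution of $c=\kappa\,\ma(\pi_c)$. For $2\lambda>\sigma^2$ and a fixed small $\kappa$,
it attracts every initial law in $\PP_2$ at an exponential rate independent of
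$\alpha\ge1$. When the minimizer is unique, the error is thus bounded by the sum of a
term depending only on $t$ and a term depending only on $\alpha$. Our argument does not
reach values of $\kappa$ close to $1$, which perform best in the experiments of
\cite[Section 5]{HKS}. Formula \eqref{eq:p} remains valid in that regime and may be a
starting point for its study.

\end{document}
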